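# A Short Proof of Global Linear Convergence for Distributed Dual Linear SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee & Roth (2015) showed that their distributed method for the dual of linear support vector machines (SVMs) converges linearly from the first iteration, although this dual need not be strongly convex. Their proof relies on a global error bound, and that bound, like its later and shorter substitutes, is derived from Hoffman's theorem on linear inequalities. We give a complete proof that uses none of these results. The main observation is that shrinking a feasible point toward an optimal one by a factor $r$ multiplies its squared distance to the optimal set by at most $r^2$, and its objective gap by at least $r^2$. Quadratic growth then follows by a one-paragraph induction on the number of free coordinates. The proof covers both losses, both line searches and all admissible parameters, and gives an explicit rate that is independent of the initial point.

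## 1. Introduction

When the training data are spread over several machines, every iteration of a solver costs a round of communication, so bounds on the number of iterations are of particular interest. For instances $(\boldsymbol{x}_i,y_i)\in\mathbf{R}^n\times\{-1,1\}$, $i=1,\dots,l$, and a parameter $C>0$, the dual of linear SVM is

$$
\min_{\boldsymbol{\alpha}\in\mathcal{B}}\ f(\boldsymbol{\alpha})\equiv\frac12\boldsymbol{\alpha}^T\bar Q\boldsymbol{\alpha}-\boldsymbol{e}^T\boldsymbol{\alpha},
\qquad
\mathcal{B}\equiv\{\boldsymbol{\alpha}\in\mathbf{R}^l: 0\le\alpha_i\le U\ \text{for all } i\}. \tag{1}
$$

Here $\boldsymbol{e}=(1,\dots,1)^T$, $\bar Q=Q+sI$, and $Q_{i,j}=y_iy_j\boldsymbol{x}_i^T\boldsymbol{x}_j$. The hinge loss (L1-SVM) gives $(s,U)=(0,C)$, and the squared hinge loss (L2-SVM) gives $(s,U)=(1/(2C),\infty)$.

Lee & Roth (2015) solve (1) by combining a block-diagonal quadratic model with a line search. Their main result (Theorem 2.2 and Corollary 2.3 there) is that each iteration removes a fixed fraction of the objective gap. The difficult case is L1-SVM, where $\bar Q$ may be singular and the solution need not be unique. They treat it by inserting the global error bound of Wang & Lin (2014) into the local analysis of Tseng & Yun (2009). Later works permit a shorter route through quadratic growth. That route still has to describe the optimal set by a linear system, apply the theorem of Hoffman (1952), and estimate the residual of the system.

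In this work, we prove the result from first principles. Our argument never describes the optimal set and uses only its convexity. On a face of the box that contains no solution, quadratic growth is immediate, because the gap is bounded away from zero. On any other face, growth is inherited from the boundary of that face by rescaling about a solution. The convergence rate then comes from substituting two vectors into the optimality condition of the sub-problem.

Section 2 recalls the algorithm and contains the whole proof. Section 3 compares the proof with earlier ones and identifies the ideas taken from them. Concluding remarks are in Section 4.

## 2. Linear Convergence by Induction on Faces

We begin with notation. Let $f^*$ be the optimal value of (1), let $S$ be the set of optimal solutions, and let

$$h(\boldsymbol{\alpha})\equiv f(\boldsymbol{\alpha})-f^*$$

be the objective gap. The set $S$ is convex because $f$ is convex. It is nonempty because $\mathcal{B}$ is compact for L1-SVM and $\bar Q$ is positive definite for L2-SVM. We write $\|\boldsymbol{u}\|_A^2\equiv\boldsymbol{u}^TA\boldsymbol{u}$, and $\lambda_{\max}(A)$ is the largest eigenvalue of $A$.

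Two elementary facts are used throughout. The first is the identity

$$
f(\boldsymbol{\alpha}+\boldsymbol{u})=f(\boldsymbol{\alpha})+\nabla f(\boldsymbol{\alpha})^T\boldsymbol{u}+\frac12\|\boldsymbol{u}\|_{\bar Q}^2. \tag{2}
$$

The second is the first-order optimality condition: if $\boldsymbol{z}$ minimizes a differentiable function $\phi$ over a convex set, then $\nabla\phi(\boldsymbol{z})^T(\boldsymbol{b}-\boldsymbol{z})\ge0$ for every $\boldsymbol{b}$ in that set.

### 2.1. Algorithm

Let $J_1,\dots,J_K$ be the partition of $\{1,\dots,l\}$ among $K$ machines. Let $\tilde Q$ be obtained from $Q$ by setting $Q_{i,j}$ to zero whenever $i$ and $j$ belong to different parts, and put

$$H\equiv\tilde Q+(s+\tilde\tau)I,$$

where $\tilde\tau>0$ for L1-SVM and $\tilde\tau=0$ for L2-SVM. In both cases $H$ is positive definite.

The method starts from any $\boldsymbol{\alpha}^0\in\mathcal{B}$. As long as $\boldsymbol{\alpha}^t\notin S$, it sets $\boldsymbol{\alpha}^{t+1}=\boldsymbol{\alpha}^t+\eta_t\boldsymbol{d}^t$, with $\boldsymbol{d}^t$ and $\eta_t$ chosen as follows.

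**Direction:** The machines solve

$$
\boldsymbol{d}^t=\operatorname*{arg\,min}_{\boldsymbol{d}:\ \boldsymbol{\alpha}^t+\boldsymbol{d}\in\mathcal{B}}\ \nabla f(\boldsymbol{\alpha}^t)^T\boldsymbol{d}+\frac12\|\boldsymbol{d}\|_H^2, \tag{3}
$$

which splits into one problem per machine.

**Armijo step size:** Fix $\sigma,\beta\in(0,1)$ and $\gamma\in[0,1)$. Then $\eta_t$ is the largest $\eta\in\{1,\beta,\beta^2,\dots\}$ with

$$
f(\boldsymbol{\alpha}^t+\eta\boldsymbol{d}^t)-f(\boldsymbol{\alpha}^t)\le\eta\sigma\Delta_t,
\qquad
\Delta_t\equiv\nabla f(\boldsymbol{\alpha}^t)^T\boldsymbol{d}^t+\gamma\|\boldsymbol{d}^t\|_H^2. \tag{4}
$$

The new iterate is feasible because $\eta_t\le1$.

**Exact step size:** Alternatively, $\eta_t$ minimizes $f(\boldsymbol{\alpha}^t+\eta\boldsymbol{d}^t)$ over all $\eta\ge0$ with $\boldsymbol{\alpha}^t+\eta\boldsymbol{d}^t\in\mathcal{B}$.

Equations (12) and (21) of Lee & Roth (2015) are closed forms for these two step sizes. We need only the definitions.

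### 2.2. Convergence Analysis

We first prove that the gap grows quadratically away from $S$.

**Lemma 2.1** *There is a constant $\kappa>0$ such that for every $\boldsymbol{\alpha}\in\mathcal{B}$, some $\boldsymbol{\alpha}^*\in S$ satisfies*

$$
\|\boldsymbol{\alpha}-\boldsymbol{\alpha}^*\|_H^2\le\kappa\,h(\boldsymbol{\alpha}). \tag{5}
$$

**Proof:** For L2-SVM, (2) and the optimality condition at $\boldsymbol{\alpha}^*\in S$ give $h(\boldsymbol{\alpha})\ge\|\boldsymbol{\alpha}-\boldsymbol{\alpha}^*\|^2/(4C)$, so $\kappa=4C\lambda_{\max}(H)$ works.

For L1-SVM, a *face* of $\mathcal{B}=[0,C]^l$ is a subset obtained by fixing some coordinates (possibly none), each at $0$ or $C$. Let $W$ be the union of the faces that do not meet $S$. It is compact because there are finitely many faces, and it contains the vertex $\mathbf{0}$ because $\nabla f(\mathbf{0})=-\boldsymbol{e}$. Hence $\delta\equiv\min_W h$ is positive. Let $D$ be the diameter of $\mathcal{B}$ in the norm $\|\cdot\|_H$, and take $\kappa=D^2/\delta$.

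Call coordinate $i$ of $\boldsymbol{\alpha}$ *free* if $0<\alpha_i<C$. We use strong induction on the number of free coordinates. If $\boldsymbol{\alpha}\in S$, take $\boldsymbol{\alpha}^*=\boldsymbol{\alpha}$. If $\boldsymbol{\alpha}\in W$, any $\boldsymbol{\alpha}^*\in S$ will do, since $D^2\le\kappa h(\boldsymbol{\alpha})$. These two cases include every point without free coordinates, as such a point is a face by itself.

In the remaining case, the face obtained by fixing the non-free coordinates of $\boldsymbol{\alpha}$ contains a point $\boldsymbol{z}\in S$, and $\boldsymbol{z}\ne\boldsymbol{\alpha}$. Follow the ray from $\boldsymbol{z}$ through $\boldsymbol{\alpha}$, continuing past $\boldsymbol{\alpha}$ until a free coordinate first reaches $0$ or $C$. The non-free coordinates do not move, so we arrive at a point $\boldsymbol{b}\in\mathcal{B}$ with fewer free coordinates than $\boldsymbol{\alpha}$, and

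$$\boldsymbol{\alpha}=\boldsymbol{z}+r(\boldsymbol{b}-\boldsymbol{z})\quad\text{for some } r\in(0,1).$$

Since $\nabla f(\boldsymbol{z})^T(\boldsymbol{b}-\boldsymbol{z})\ge0$ and $r\ge r^2$, (2) gives

$$
h(\boldsymbol{\alpha})=r\,\nabla f(\boldsymbol{z})^T(\boldsymbol{b}-\boldsymbol{z})+\frac{r^2}{2}\|\boldsymbol{b}-\boldsymbol{z}\|_{\bar Q}^2\ \ge\ r^2h(\boldsymbol{b}). \tag{6}
$$

By induction, some $\boldsymbol{b}^*\in S$ satisfies (5) for $\boldsymbol{b}$. The point $\boldsymbol{\alpha}^*\equiv\boldsymbol{z}+r(\boldsymbol{b}^*-\boldsymbol{z})$ lies in $S$ by convexity, and

$$
\|\boldsymbol{\alpha}-\boldsymbol{\alpha}^*\|_H^2=r^2\|\boldsymbol{b}-\boldsymbol{b}^*\|_H^2\le\kappa r^2h(\boldsymbol{b})\le\kappa h(\boldsymbol{\alpha}).\qquad\blacksquare
$$

The next two statements are the main result of Lee & Roth (2015), with an explicit rate.

**Theorem 2.2** *For both L1-SVM and L2-SVM, and for every $\boldsymbol{\alpha}^0\in\mathcal{B}$, every iteration $t\ge0$ of the method with the Armijo step size satisfies*

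$$
h(\boldsymbol{\alpha}^{t+1})\le\theta\,h(\boldsymbol{\alpha}^t), \tag{7}
$$

*where*

$$
\theta\equiv1-\frac{\sigma(1-\gamma)\,\underline{\eta}}{\kappa+2}<1,
\qquad
\underline{\eta}\equiv\min\Big\{1,\frac{2\beta(1-\sigma)}{K}\Big\}.
$$

*In particular, for $0<\epsilon<h(\boldsymbol{\alpha}^0)$, the gap is at most $\epsilon$ within $\lceil(1-\theta)^{-1}\log(h(\boldsymbol{\alpha}^0)/\epsilon)\rceil=O(\log(1/\epsilon))$ iterations.*

**Proof:** Write $\boldsymbol{\alpha}=\boldsymbol{\alpha}^t$, $\boldsymbol{d}=\boldsymbol{d}^t$, $\boldsymbol{g}=\nabla f(\boldsymbol{\alpha})$ and $p=-\boldsymbol{g}^T\boldsymbol{d}$. The optimality condition of (3) is $(\boldsymbol{g}+H\boldsymbol{d})^T(\boldsymbol{u}-\boldsymbol{d})\ge0$, that is,

$$
\|\boldsymbol{d}\|_H^2-\boldsymbol{g}^T\boldsymbol{u}\le p+\boldsymbol{d}^TH\boldsymbol{u}\qquad\text{whenever }\boldsymbol{\alpha}+\boldsymbol{u}\in\mathcal{B}. \tag{8}
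$$

The choice $\boldsymbol{u}=\mathbf{0}$ gives $\|\boldsymbol{d}\|_H^2\le p$. Now choose $\boldsymbol{u}=\boldsymbol{\alpha}^*-\boldsymbol{\alpha}$, with $\boldsymbol{\alpha}^*$ from Lemma 2.1. Using in turn convexity, (8), the Cauchy–Schwarz inequality with (5), and the AM–GM inequality,

$$
h(\boldsymbol{\alpha})\le-\boldsymbol{g}^T\boldsymbol{u}\le p+\boldsymbol{d}^TH\boldsymbol{u}\le p+\sqrt{p\,\kappa h(\boldsymbol{\alpha})}\le p+\frac{\kappa p+h(\boldsymbol{\alpha})}{2}.
$$

Therefore

$$
h(\boldsymbol{\alpha})\le(\kappa+2)\,p. \tag{9}
$$

It remains to show that the line search gains a fixed fraction of $p$. With $\boldsymbol{v}_k=\sum_{i\in J_k}d_iy_i\boldsymbol{x}_i$, we have

$$
\|\boldsymbol{d}\|_{\bar Q}^2=\Big\|\sum_{k=1}^K\boldsymbol{v}_k\Big\|^2+s\|\boldsymbol{d}\|^2\le K\sum_{k=1}^K\|\boldsymbol{v}_k\|^2+s\|\boldsymbol{d}\|^2\le K\|\boldsymbol{d}\|_H^2\le Kp.
$$

Also, $0\le\|\boldsymbol{d}\|_H^2\le p$ implies $-p\le\Delta_t\le-(1-\gamma)p$. By (2), every $\eta\in(0,2(1-\sigma)/K]$ thus passes the test (4):

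$$
f(\boldsymbol{\alpha}+\eta\boldsymbol{d})-f(\boldsymbol{\alpha})\le-\eta p+\frac{\eta^2}{2}Kp\le-\eta\sigma p\le\eta\sigma\Delta_t.
$$

So $\eta_t$ exists. Either $\eta_t=1$ or $\eta_t/\beta$ fails the test, whence $\eta_t\ge\underline{\eta}$. Finally, (4) and (9) give

$$
h(\boldsymbol{\alpha}^{t+1})\le h(\boldsymbol{\alpha})-\underline{\eta}\,\sigma(1-\gamma)\,p\le\theta\,h(\boldsymbol{\alpha}).\qquad\blacksquare
$$

**Corollary 2.3** *From any non-optimal feasible point, the exact step size decreases $f$ at least as much as the Armijo step size. Hence Theorem 2.2 also holds for the exact step size, with the same $\theta$.*

**Proof:** By (9), $\boldsymbol{d}^t\neq\mathbf{0}$. The exact step therefore exists, since the feasible steps form a compact interval for L1-SVM, and $f$ is strongly convex for L2-SVM. The Armijo step is one of the candidates in this minimization, and (7) was proved for that step at an arbitrary feasible point. $\blacksquare$

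### 2.3. Remarks on the Constants

The proof is now complete, and nothing in it depends on these remarks.

Theorem 2.2 holds with any $\kappa$ for which Lemma 2.1 holds. For L1-SVM, the value $D^2/\delta$ is easy to state but may be pessimistic, and we do not claim that it is cheap to compute. It was used only to secure (5) on $W$, and the induction never increases the constant. The smallest valid constant is therefore exactly

$$
\kappa_{\min}=\max_{\boldsymbol{\alpha}\in W}\ \frac{\min_{\boldsymbol{\alpha}^*\in S}\|\boldsymbol{\alpha}-\boldsymbol{\alpha}^*\|_H^2}{h(\boldsymbol{\alpha})}.
$$

Run with this value, the same proof gives a growth constant at least as good as any derived from Hoffman's theorem.

The induction also applies to any convex quadratic function on a polytope, with the number of free coordinates replaced by the dimension of the smallest face containing the point. It does use that $f$ is quadratic, in (6).

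## 3. Related Works

Theorem 2.2 and Corollary 2.3 are due to Lee & Roth (2015), and our deduction of the corollary from the theorem is theirs. To prove the theorem, they view the method as a case of coordinate gradient descent, for which Tseng & Yun (2009) established an eventual linear rate under a local error bound. They then rerun that analysis with the global bounds of Pang (1987) for L2-SVM and Wang & Lin (2014) for L1-SVM. Lee & Chang (2020) later extended the method to general regularized risk minimization and to inexact sub-problem solutions.

The simplest earlier proof that we know is assembled from later works, and has four steps.

1. Show that all solutions share the same $\sum_i\alpha_iy_i\boldsymbol{x}_i$ and $\boldsymbol{e}^T\boldsymbol{\alpha}$, so that $S$ is the intersection of $\mathcal{B}$ with an affine subspace.
2. Apply Hoffman's theorem, which bounds the distance to the solution set of a feasible system of linear equations and inequalities by a constant times the residual.
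3. Bound the squared residual by a multiple of the objective gap, which yields quadratic growth.
4. Convert quadratic growth into a rate for the method.

Steps 1–3 appear in Beck & Shtern (2017, Lemmas 2.2–2.5 of the arXiv version) and Necoara et al. (2019, Theorem 10). The recent study of SVM duals by Gladin & Ibodova (2026, Appendix B.2) specializes them to box-constrained quadratics and still invokes Hoffman's theorem. That work also derives a growth bound directly from the optimal gradient, but as its authors note, this bound can be positive definite only when the solution is unique. Step 4 is carried out by Peng et al. (2018, Theorem 1), building on Lee & Wright (2019).

The induction in Lemma 2.1 replaces Steps 1–3 together with the proof of Hoffman's theorem itself. It needs no linear description of $S$, no multipliers, and no selection of linearly independent constraints. In exchange, the Hoffman-based arguments cover certain non-quadratic objectives, which do not arise in (1).

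Our proof of Theorem 2.2 is a compact form of Step 4, and its ingredients are standard. The inequality $\|\boldsymbol{d}\|_H^2\le p$ and the way the Armijo step is bounded below follow Tseng & Yun (2009). The comparison of $Q$ with $K\tilde Q$ underlies the scaling used by Yang (2013) and Ma et al. (2015).

The inequality in Lemma 2.1 is also older than the works above. Li (1995) proved error bounds for piecewise convex quadratic programs, and Luo & Sturm (2000) obtained a local square-root bound without convexity. Likewise, induction on the dimension or on the number of constraints is a classical device in quadratic programming. It goes back to the attainment theorem of Frank & Wolfe (1956) and, as we recall, is used by Luo & Sturm as well. What we have not seen elsewhere is its combination with the rescaling (6), which carries the growth inequality inward from the boundary of a face with the constant unchanged.

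## 4. Conclusions

We have given a self-contained proof that the distributed method of Lee & Roth (2015) converges globally at a linear rate, for both losses and both line searches. The lack of strong convexity is handled by one rescaling inequality and an induction on faces, with no appeal to an external error bound. Lemma 2.1 uses nothing about $H$ beyond positive definiteness, so it can also replace Hoffman's theorem in other analyses of (1) that rest on quadratic growth.
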